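\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mm}{\rho_{\mathsf{mm}}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

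\title{Entanglement Saves Time in Quantum Mixedness Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Testing whether a $d$-dimensional state is maximally mixed or $\epsilon$-far from it takes $\Theta(d/\epsilon^2)$ copies with entangled measurements and $\Theta(d^{3/2}/\epsilon^2)$ copies without them. This separation counts copies only. The known circuits for the entangled testers have at least $d^2/\epsilon^2$ gates, so they are slower than measuring each copy in one random basis. We ask whether entanglement can also save time.

We show that it can, by the largest possible factor up to logarithms. There is a tester that uses $O(d/\epsilon^2)$ copies and $\tO(d/\epsilon^2)$ gates, and has depth $\polylog(d/\epsilon)$. The same holds for testing equality of two unknown states. The main step is a circuit of nearly linear size for the evolution generated by all $\binom N2$ swaps of $N$ registers. We also show that a circuit without feed-forward needs $\Omega(d/\epsilon^2)$ non-Clifford gates to beat the unentangled copy complexity by a large enough constant factor. So the first saving in copies already costs about as many non-Clifford gates as the optimal one.
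\end{abstract}

\section{Introduction}

In \emph{quantum mixedness testing} we receive $N$ copies of an unknown state $\rho$ on $n$ qubits. With $d=2^n$ and $\mm=\Id/d$, we must decide whether $\rho=\mm$ or $\norm{\rho-\mm}_1\ge\epsilon$. This is the basic case of quantum state certification and the quantum counterpart of uniformity testing.

O'Donnell and Wright~\cite{OW15} showed that the copy complexity is $\Theta(d/\epsilon^2)$. Bubeck, Chen and Li~\cite{BCL20} proved that no tester that measures one copy at a time attains this rate. They also gave a simple tester of that kind: measure $O(d^{3/2}/\epsilon^2)$ copies in one random basis and run a classical uniformity test on the outcomes. Its copy complexity was later shown to be optimal even among adaptive single-copy testers~\cite{CHLL22}. Entanglement therefore saves a factor of $\sqrt d$ in copies.

If we count operations, the known testers rank in the opposite order. The entangled testers of~\cite{OW15,BOW19} measure the observable
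\[
 C\triangleq\sum_{1\le i<j\le N}F_{ij},
\]
where $F_{ij}$ swaps copies $i$ and $j$, and they need its value to within $O(N)$. Generic Hamiltonian simulation does this with $\tO(N^2)=\tO(d^2/\epsilon^4)$ gates. Weak Schur sampling does it with $\tO(N^{5/2})$ or $\tO(Nd^4)$ gates (see Section~\ref{sec:related}). To our knowledge, no tester with $o(d^{3/2}/\epsilon^2)$ operations has been given, whatever its number of copies. This raises the question:
\begin{center}
\emph{Does entanglement make mixedness testing faster, or does it only trade copies for gates?}
\end{center}

The classical analogue of $C$ is the number of colliding pairs in a sample, which sorting computes in nearly linear time. But sorting the copies by value means fixing a basis, and that leads back to the unentangled tester. Our main result is that nearly linear time is nevertheless possible.

\begin{theorem}\label{thm:main}
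For every $d=2^n$ and $0<\epsilon<1$ there is a circuit of size $(d/\epsilon^2)\polylog(d/\epsilon)$ and depth $\polylog(d/\epsilon)$ which, given $O(d/\epsilon^2)$ copies of $\rho$, distinguishes $\rho=\mm$ from $\norm{\rho-\mm}_1\ge\epsilon$ with probability at least $2/3$. The same bounds hold for distinguishing $\rho=\sigma$ from $\norm{\rho-\sigma}_1\ge\epsilon$, given copies of two unknown states.
\end{theorem}

A tester spends at least one operation on every copy it uses. So the size is optimal up to logarithmic factors, and it is unconditionally smaller than that of any single-copy tester by a factor of $\sqrt d/\polylog(d/\epsilon)$. The depth bound bears on a concern raised in~\cite{BCL20}, that entangled testers must keep all their copies coherent: they need to do so for only polylogarithmically many time steps.

Theorem~\ref{thm:main} follows from a simulation result, which holds on every input state.

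\begin{theorem}\label{thm:sim}
Let $N\ge2$, $|t|\le1$ and $0<\delta\le1/2$. On $N$ registers of $n$ qubits, the unitary $\exp(\ii tC/N)$ can be implemented to error $\delta$ by a circuit of size $Nn\polylog(N/\delta)$ and depth $\log(2n)\polylog(N/\delta)$.
\end{theorem}

The Hamiltonian $C/N$ is the $SU(d)$ Heisenberg model on the complete graph. It has $\binom N2$ terms, overlapping terms do not commute, and its norm is about $N/2$.

Our last result concerns the kind of gates needed. Clifford circuits can produce any amount of entanglement, and one might hope that they supply most of a good tester. They do not.

\begin{theorem}\label{thm:magic}
There are constants $c,s_0>0$ such that the following holds for $0<\epsilon\le1/100$. Suppose that a mixedness tester applies a possibly random circuit to $N$ copies, measures all qubits, and processes the outcomes arbitrarily. Suppose the circuit has any number of Clifford gates and at most $\nu$ other one- or two-qubit gates. If the tester succeeds with probability $2/3$ and $N=d^{3/2}/(s\epsilon^2)$ with $s\ge s_0$, then
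\[
 \nu\ge c\cdot\frac{d}{\epsilon^2}\cdot\log s .
\]
\end{theorem}

With $\tO(d^{3/2}/\epsilon^2)$ copies one can take $\nu=0$ (Appendix~\ref{app:clifford}). For every copy budget between a large multiple of $d/\epsilon^2$ and a small multiple of $d^{3/2}/\epsilon^2$, Theorems~\ref{thm:main} and~\ref{thm:magic} show that the least possible $\nu$ is $\widetilde\Theta(d/\epsilon^2)$.

The results have two limitations. The powers of the logarithm in Theorems~\ref{thm:main} and~\ref{thm:sim} are large, so the speedup is asymptotic. Also, Theorem~\ref{thm:magic} does not cover gates chosen according to mid-circuit measurement outcomes, and we leave that case open.

\subsection{Overview of our techniques}

\paragraph{Sorting by labels in superposition}
We give each copy a label from a set of size about $N$, in uniform superposition, and let two copies interact only if their labels agree. The resulting Hamiltonian $K$ is cheap to simulate, because after sorting by label it splits into small pieces. Its average over the labels is proportional to $C/N$. However, evolving under $K$ for time $\tau$ moves about $N\tau^2$ labels out of the uniform superposition, and these record which copies were swapped. Steps short enough to make this unlikely have length at most about $N^{-1/2}$, which is too costly.

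\paragraph{Restoring the labels with a smooth pulse}
We instead take steps of length $1/\polylog N$, allow many labels to be disturbed, and arrange for all of them to return. We apply a phase proportional to the number of disturbed labels, while switching $K$ on and off with a Gaussian profile. At each order of perturbation theory, the amplitude to end with a disturbed label is then a Fourier coefficient of a Gaussian, and is negligible.

To control the expansion we need $m$-fold nested commutators to have size $N\cdot(\polylog N)^m$. This fails in operator norm, since all labels could coincide. We prove it on vectors whose labels are well spread, and show that the evolution only visits such vectors.

\paragraph{Cancelling the higher orders}
A pulse of strength $\tau$ acts on the copies as $\exp(\ii\sum_m\tau^mH_m/m)$, where $H_1$ is the Hamiltonian we want. We never compute the other $H_m$. By symmetry they come from the center of the group algebra of $S_N$, so they commute. Removing them is then a problem about power sums of real numbers, which we solve by perturbing a Chebyshev polynomial. Cancellation to order $p$ takes only $2p$ pulses, whereas Suzuki's product formulas of order $p$ have exponentially many factors. This is why the overhead is polylogarithmic.

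\paragraph{Counting Pauli collisions}
A circuit with few non-Clifford gates sees only the Pauli strings in a nearly isotropic subspace. Against a random-sign perturbation of $\mm$, the only informative strings are those whose letters come in equal pairs. We set aside $O(\nu)$ copies on which the subspace is unusually large. Each other pair of copies then contributes, in effect, about $d$ of its $d^2$ possible collisions.

\subsection{Related work}\label{sec:related}

The statistic we measure, and its variance bound, are due to B\u{a}descu, O'Donnell and Wright~\cite{BOW19}, who also show that their tester has polynomial-size circuits. The closest work on reducing the resources of optimal testers is by Wadhwa and Chen~\cite{WC26}. They attain the optimal rate for mixedness testing while measuring only $d^2$ copies jointly, using a tomography routine on each batch. The resource they minimize is the batch size, and ours is the number of gates.

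One can measure $C$ exactly by weak Schur sampling. The Schur transform of~\cite{BCH06} uses $\tO(Nd^4)$ gates, and there are versions of size $\poly(N,\log d)$; see~\cite{BFG25}. Weak Schur sampling also reduces to the Fourier transform over $S_N$~\cite{Har05}. That transform was recently revisited in~\cite{BGO26} and implemented with $\tO(N^{5/2})$ gates in~\cite{RRZ26}. Theorem~\ref{thm:sim} does not perform weak Schur sampling. It gives one function of the Young diagram, to the accuracy that testing needs.

General simulation methods~\cite{BCC15,LC19} implement $\exp(\ii C/N)$ with $\tO(N)$ coherently addressed swaps, each of which costs $\tO(Nn)$ gates. Nearly linear circuits are known for lattice Hamiltonians~\cite{HHKL18}, where geometric locality is used. Permutation-invariant Hamiltonians on qubits can be fast-forwarded through the Schur transform~\cite{GSS21}, but here $d$ may be comparable to $N$.

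Several of our ingredients have precedents. Reversible sorting networks give parallel access to quantum memory in~\cite{BBG13}. The suppression of transitions by smooth switching is the subject of adiabatic theory~\cite{Nen93}, with many-body versions and relatives in~\cite{ADHH17,BDF18}. Generating interactions through auxiliary systems is the idea behind perturbative gadgets~\cite{BDLT08}. Lemma~\ref{lem:taylor} uses the commutator expansion of~\cite{CST21}.

The instance in our lower bound is that of Liu and Acharya~\cite{LA24}. Tracking non-Clifford gates through the dimension of a Pauli subspace is standard (see e.g.~\cite{BCHK20}), and our counting borrows the density-restoring idea from lifting theorems~\cite{GPW17}. The non-Clifford cost of other discrimination tasks, with and without feed-forward, is studied in~\cite{Gap26}.

\subsection{Notation and circuit model}

We write $\norm\cdot$ for the Euclidean and operator norms, and $\norm\cdot_1$ and $\norm\cdot_{HS}$ for the trace and Hilbert--Schmidt norms. Circuits consist of arbitrary one- and two-qubit gates, with no connectivity constraint, and may use ancillas in the state $\ket0$. Size counts gates and final measurements. A circuit $\mathcal A$ \emph{implements $U$ to error $\delta$} if $\norm{\mathcal A(\psi\otimes\ket0)-U\psi\otimes\ket0}\le\delta$ for all unit vectors $\psi$. This definition includes the global phase. The notation $\tO$ hides polylogarithmic factors.

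\paragraph{Roadmap}
\begin{itemize}\setlength\itemsep{0em}
\item Section~\ref{sec:strategy}: the labelled Hamiltonian and the statement of the key commutator bound.
\item Section~\ref{sec:pulse}: the effect of one pulse.
\item Sections~\ref{sec:sim}, \ref{sec:tester} and~\ref{sec:magic}: proofs of Theorems~\ref{thm:sim}, \ref{thm:main} and~\ref{thm:magic}, respectively.
\item Section~\ref{sec:comm}: proof of the commutator bound.
\item Appendices~\ref{app:clifford} and~\ref{app:facts}: a Clifford tester, and two elementary facts.
\end{itemize}

\section{Simulation Strategy}\label{sec:strategy}

Let $r$ be the power of two with $N\le r<2N$, and put $H\triangleq C/r$. \emph{Site} $i$ consists of the $i$-th data register $\C^d$ and a label register $\C^r$. Let $\ket+$ be the uniform superposition in $\C^r$, and let $V$ be the isometry $\psi\mapsto\psi\otimes\ket+^{\otimes N}$. Let $P_i$ project label $i$ onto $\ket+$, and let $E_{ij}$ project onto the label strings $y\in[r]^N$ with $y_i=y_j$.

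\begin{definition}[Key operators]
Set
\[
 K\triangleq\sum_{i<j}F_{ij}\otimes E_{ij},\qquad
 \calN\triangleq\sum_i(\Id-P_i),\qquad
 R(\alpha)\triangleq e^{\ii\alpha\calN},\qquad
 K(\alpha)\triangleq R(\alpha)KR(-\alpha).
\]
\end{definition}

The operator $\calN$ counts disturbed labels, and the projector onto its kernel is $VV^\dagger$. We have
\begin{equation}\label{eq:basic}
 R(\alpha)=\prod_i\bigl(e^{\ii\alpha}\Id+(1-e^{\ii\alpha})P_i\bigr),\qquad R(\alpha)V=V,\qquad V^\dagger K(\alpha)V=H .
\end{equation}

\begin{definition}[Spread vectors]
Let $a\ge1$. A unit vector $\Psi$ on the $N$ sites is \emph{$a$-spread} if $\norm{\bra y_S\Psi}\le(a/\sqrt r)^{|S|}$ for all $S\subseteq[N]$ and $y\in[r]^S$. Here $\bra y_S$ contracts the label registers in $S$ with $y$.
\end{definition}

\begin{lemma}\label{lem:spread}
For every unit vector $\psi$, the vector $V\psi$ is $1$-spread. If $\Psi$ is $a$-spread and $u,\alpha$ are real, then $e^{\ii uK}\Psi$ is $a$-spread and $R(\alpha)\Psi$ is $(a+2)$-spread.
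\end{lemma}

\begin{proof}
The first claim is immediate. The second holds because $K$ commutes with the projector onto each label string. For the third, the factors of $R(\alpha)$ outside $S$ do not affect the norm. For $i\in S$, the $i$-th factor turns $\bra{y_i}$ into $e^{\ii\alpha}\bra{y_i}+(1-e^{\ii\alpha})r^{-1/2}\bra+$. Contracting with $\bra+$ does not increase norms, so
\[
 \norm{\bra y_SR(\alpha)\Psi}\le\sum_{S'\subseteq S}\Bigl(\frac2{\sqrt r}\Bigr)^{|S\setminus S'|}\Bigl(\frac a{\sqrt r}\Bigr)^{|S'|}=\Bigl(\frac{a+2}{\sqrt r}\Bigr)^{|S|}.\qedhere
\]
\end{proof}

On spread vectors, the operators $K(\alpha)$ behave like Hamiltonians on a graph of small degree. We defer the proof to Section~\ref{sec:comm}.

\begin{theorem}\label{thm:comm}
Let $m\ge1$, let $\alpha_1,\dots,\alpha_m$ be real, and let $\Gamma=[K(\alpha_m),[\cdots[K(\alpha_2),K(\alpha_1)]\cdots]]$, where $\Gamma=K(\alpha_1)$ if $m=1$. For every $a$-spread $\Psi$,
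\[
 \norm{\Gamma\Psi}\le N\cdot\bigl((6a)^4m^2\bigr)^m .
\]
\end{theorem}

\section{Analysis of a Single Pulse}\label{sec:pulse}

Let $p$ be an integer larger than a suitable absolute constant. We will eventually take $p=\Theta(\log(N/\delta))$. Set
\[
 \omega=\frac{\pi}{2p},\qquad L=p^3,\qquad a=5p^3,\qquad\Lambda=(6a)^4(2p)^2,\qquad\tau_0=\frac1{2\Lambda}.
\]

\begin{construction}[Gaussian pulse]
For $s\in\Z$ let $K_s=K(\omega s)$ and $g_s=Z^{-1}\exp(-s^2/(2p^4))$, where $Z\ge1$ is chosen so that $\sum_{|s|\le L}g_s=1$. The \emph{pulse of strength $\tau$} is
\[
 U(\tau)\triangleq e^{\ii\tau g_LK_L}\,e^{\ii\tau g_{L-1}K_{L-1}}\cdots e^{\ii\tau g_{-L}K_{-L}} .
\]
\end{construction}

In this section we prove the following.

\begin{theorem}\label{thm:pulse}
There are commuting Hermitian operators $H_1=H,H_2,\dots,H_p$ on the data registers such that, with $D(\tau)\triangleq\exp\bigl(\ii\sum_{m=1}^p\tau^mH_m/m\bigr)$, for all real $|\tau|\le\tau_0$,
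\[
 \norm{U(\tau)V-VD(\tau)}=\norm{U(\tau)^\dagger V-VD(\tau)^\dagger}\le2N2^{-p}.
\]
\end{theorem}

Write $\ad_s=[K_s,\cdot\,]$. Call $\bs\in\Z^m$ \emph{ordered} if $s_1>s_2\ge\dots\ge s_m$. For such a tuple put
\[
 \Gamma_\bs=\ad_{s_m}\cdots\ad_{s_2}K_{s_1},\qquad g_\bs=g_{s_1}\cdots g_{s_m},\qquad\kappa_\bs=\prod_{j\in\Z}\frac1{|\{l:s_l=j\}|!}\le1 .
\]
Let $W$ be any product of at most $2L+1$ unitaries of the form $e^{\ii uK(\alpha)}=R(\alpha)e^{\ii uK}R(-\alpha)$. After merging neighbors, $W$ contains at most $2L+2$ factors $R(\cdot)$. Since $1+2(2L+2)\le a$, Lemma~\ref{lem:spread} shows that $WV\psi$ and all intermediate vectors are $a$-spread. Theorem~\ref{thm:comm} then gives
\begin{equation}\label{eq:gamma}
 \norm{\Gamma_\bs WV}\le N\Lambda^m\qquad\text{for all ordered }\bs\in\Z^m\text{ with }m\le p+1 .
\end{equation}

We study the pulse through its generator $G(\tau)\triangleq-\ii U(\tau)^\dagger U'(\tau)$, which is Hermitian for real $\tau$. Let $U_{<s}$ be the product of the factors of $U(\tau)$ with index less than $s$. Then
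\begin{equation}\label{eq:G}
 G(\tau)=\sum_{|s|\le L}g_s\,U_{<s}^\dagger K_sU_{<s}=\sum_{|s|\le L}g_s\,e^{-\ii\tau g_{-L}\ad_{-L}}\cdots e^{-\ii\tau g_{s-1}\ad_{s-1}}K_s .
\end{equation}
The coefficient of $\tau^{m-1}$ in $G(\tau)$ is the Hermitian operator
\begin{equation}\label{eq:Gm}
 G_m\triangleq(-\ii)^{m-1}\sum_{\text{ordered }\bs\in\{-L,\dots,L\}^m}\kappa_\bs\,g_\bs\,\Gamma_\bs .
\end{equation}
We define $H_m\triangleq V^\dagger G_mV$. The proof of Theorem~\ref{thm:pulse} rests on three lemmas. The first says that the series may be truncated.

\begin{lemma}\label{lem:taylor}
For $|\tau|\le\tau_0$, $\;\norm{(G(\tau)-\sum_{m=1}^p\tau^{m-1}G_m)V}\le N\Lambda2^{-p}$.
\end{lemma}

\begin{proof}
Expand the exponentials in~\eqref{eq:G} one at a time, starting next to $K_s$. When $e^X$ acts on a term that already has degree $k<p$ in $\tau$, use Taylor's formula with $q=p-k$:
\[
 e^X=\sum_{l<q}\frac{X^l}{l!}+\int_0^1q(1-u)^{q-1}e^{uX}\,du\cdot\frac{X^q}{q!}.
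\]
Terms containing the integral are not expanded further. The other terms add up to $\sum_{m\le p}\tau^{m-1}G_m$. There is one integral term for each ordered $\bs\in\{-L,\dots,L\}^{p+1}$. If its last entry is $j$, occurring $q$ times, this term equals
\[
 (-\ii\tau)^p\kappa_\bs g_\bs\int_0^1q(1-u)^{q-1}\,W_u^\dagger\Gamma_\bs W_u\,du,\qquad W_u=e^{\ii u\tau g_jK_j}U_{<j}.
\]
The weights $\kappa_\bs g_\bs$ sum to at most $1$. By~\eqref{eq:gamma}, the norm in the lemma is therefore at most $|\tau|^pN\Lambda^{p+1}\le N\Lambda2^{-p}$.
\end{proof}

The second says that each order almost restores the labels.

\begin{lemma}\label{lem:leak}
For $1\le m\le p$, $\;\norm{G_mV-VH_m}\le N\Lambda^m2^{-p}$.
\end{lemma}

\begin{proof}
We must bound $(\Id-VV^\dagger)G_mV$. Let $\widetilde G_m$ be the sum~\eqref{eq:Gm} extended to all ordered $\bs\in\Z^m$; it converges absolutely. The omitted weight satisfies
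\[
 \eta\triangleq\sum_{|s|>L}g_s\le2\int_L^\infty e^{-x^2/(2p^4)}dx\le2p\,e^{-p^2/2},
\]
and~\eqref{eq:gamma} gives $\norm{(\widetilde G_m-G_m)V}\le((1+\eta)^p-1)N\Lambda^m$.

Let $\Pi_h$ project onto the eigenspace $\calN=h$. Each term of $K(\alpha)$ acts on two sites, so $\Pi_h\Gamma_\bs V=0$ for $h>2m$. Fix $1\le h\le2p$. For $u\in\Z$, let $\bs+u$ be $\bs$ with $u$ added to every entry. Then $\kappa_{\bs+u}=\kappa_\bs$ and $\Gamma_{\bs+u}=R(\omega u)\Gamma_\bs R(-\omega u)$. Hence $\Pi_h\Gamma_{\bs+u}V=e^{\ii\omega hu}\,\Pi_h\Gamma_\bs V$, and
\[
 \Pi_h\widetilde G_mV=(-\ii)^{m-1}\sum_{\text{ordered }\bs:\ s_1=0}\kappa_\bs\Bigl(\sum_{u\in\Z}e^{\ii\omega hu}g_{\bs+u}\Bigr)\Pi_h\Gamma_\bs V .
\]
As a function of $u$, the weight $g_{\bs+u}$ is proportional to $\exp(-(u+\bar s)^2/(2b^2))$, where $\bar s$ is the mean of the entries of $\bs$ and $b^2=p^4/m\ge p^3$. Also $\omega\le\omega h\le\pi$ and $b^2\omega^2/2\ge p$. By Fact~\ref{fact:gauss}, the inner sum has modulus at most $4e^{-p}\sum_ug_{\bs+u}$. Using~\eqref{eq:gamma} again,
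\[
 \norm{\Pi_h\widetilde G_mV}\le4e^{-p}(1+\eta)^pN\Lambda^m .
\]
Summing over $h$, the norm in the lemma is at most $\bigl(8pe^{-p}(1+\eta)^p+(1+\eta)^p-1\bigr)N\Lambda^m$. The first factor is at most $2^{-p}$ for large $p$.
\end{proof}

The third is where we use that the interaction is a swap.

\begin{lemma}\label{lem:central}
$H_1=H$, and the operators $H_1,\dots,H_p$ commute.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:basic}. Every $K_s$ is a sum of terms of the form (permutation of the data registers) $\otimes$ (operator on the labels), and hence so is $G_m$. Thus $H_m$ is a linear combination of permutations of the data registers. Moreover, every $K_s$ commutes with all permutations of the sites, and $\ket+^{\otimes N}$ is symmetric. Thus $H_m$ commutes with all permutations of the data registers, and so with every $H_{m'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pulse}]
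Because the $H_m$ commute,
\[
 \frac{d}{d\tau}\bigl(U(\tau)VD(\tau)^\dagger\bigr)=\ii\,U(\tau)\Bigl(G(\tau)V-V\sum_{m=1}^p\tau^{m-1}H_m\Bigr)D(\tau)^\dagger .
\]
By Lemmas~\ref{lem:taylor} and~\ref{lem:leak}, for $|\tau|\le\tau_0$ this has norm at most
\[
 N\Lambda2^{-p}+\sum_{m=1}^p\tau_0^{m-1}N\Lambda^m2^{-p}\le3N\Lambda2^{-p}.
\]
Integrating from $0$ to $\tau$ gives the bound. The two norms in the theorem are equal because $U^\dagger(UV-VD)D^\dagger=VD^\dagger-U^\dagger V$.
\end{proof}

\section{Proof of the Simulation Theorem}\label{sec:sim}

We first give a circuit for one step of a pulse. It uses the following standard result.

\begin{theorem}[\cite{BCC15}]\label{thm:lcu}
Let $A=\sum_{j=1}^mc_jW_j$ be Hermitian, where the $W_j$ are unitary and $|c_j|\le1$. Then $e^{\ii A}$ can be implemented to error $\xi$ with $\poly(m,\log(1/\xi))$ gates and controlled applications of the $W_j$ and their inverses.
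\end{theorem}

\begin{lemma}\label{lem:step}
Suppose $p\ge\log_2N$ and $|u|\le1$. There is a circuit of size $Nn\poly(p)$ and depth $\log(2n)\poly(p)$ that maps $\Psi\otimes\ket0$ to within $3N2^{-p}$ of $e^{\ii uK}\Psi\otimes\ket0$, for every $a$-spread $\Psi$.
\end{lemma}

\begin{proof}
Let $\ell=6a^2$. Call a label string \emph{crowded} if some value occurs at least $\ell$ times. By a union bound, the part of $\Psi$ on crowded strings has squared norm at most
\begin{equation}\label{eq:crowded}
 \binom N\ell\cdot r\cdot\Bigl(\frac{a^2}r\Bigr)^\ell\le r\Bigl(\frac{ea^2}\ell\Bigr)^\ell\le r2^{-\ell}\le N^24^{-p}.
\end{equation}

The circuit first sorts the sites by label, using a sorting network with $O(\log^2N)$ layers~\cite{Bat68}. Each comparator writes the result of comparing two labels into a fresh qubit, and swaps the two sites controlled on that qubit. With the control fanned out, a controlled swap of data registers has size $O(n)$ and depth $O(\log(2n))$. On a fixed label string, the network permutes the sites and writes a record, both determined by that string. The operator $K$ commutes with permutations of the sites and preserves the label string. So sorting, applying $e^{\ii uK}$ and running the network backwards implements $e^{\ii uK}$ exactly.

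It remains to apply $e^{\ii uK}$ on sorted, uncrowded strings. Cut the positions into consecutive blocks of length $\ell$ (the last may be shorter). Each value then occupies an interval contained in two adjacent blocks. Define
\[
 K^{(b)}=\sum_{i<j\text{ in blocks }b,\,b+1}F_{ij}\otimes E^{(b)}_{ij},
\]
where $E^{(b)}_{ij}$ projects onto the strings for which $y_i=y_j$ and this value occurs in block $b$ but not in block $b-1$. On each sorted, uncrowded string we have $K=\sum_bK^{(b)}$, and the summands act on disjoint sets of data registers. So on these strings $e^{\ii uK}=\prod_be^{\ii uK^{(b)}}$, in any order. As $K^{(b)}$ involves only blocks $b-1$, $b$ and $b+1$, the product can be applied in three parallel rounds.

Each $K^{(b)}$ is a combination, with coefficients $1/2$, of the $O(\ell^2)$ unitaries $F_{ij}$ and $F_{ij}\otimes(2E^{(b)}_{ij}-\Id)$. Their controlled versions have size $n\poly(p)$ and depth $\log(2n)\poly(p)$. Apply Theorem~\ref{thm:lcu} with $\xi=2^{-p}$ to each block. These approximations contribute error at most $N2^{-p}$. By~\eqref{eq:crowded}, crowded strings contribute at most $2N2^{-p}$.
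\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $q=8p^2\Lambda$ and $\theta=tr/(Nq\tau_0)$, so that $|\theta|\le1/(2p^2)$. By Fact~\ref{fact:nodes} there are $x_1,\dots,x_p,x'_1,\dots,x'_p\in[-1,1]$ such that $\sum_l\bigl(x_l^m-(x'_l)^m\bigr)$ equals $\theta$ for $m=1$ and vanishes for $2\le m\le p$. Since the $H_m$ commute,
\begin{equation}\label{eq:cancel}
 \Bigl(\prod_{l=1}^pD(\tau_0x_l)\,D(\tau_0x'_l)^\dagger\Bigr)^q=e^{\ii q\tau_0\theta H}=e^{\ii tC/N}.
\end{equation}
The circuit prepares the labels in $\ket+^{\otimes N}$ by Hadamard gates, applies the left side of~\eqref{eq:cancel} with each $D$ replaced by $U$, and undoes the Hadamard gates. Each $R(\alpha)$ is implemented exactly with $O(\log r)$ gates per site. Each $e^{\ii uK}$ is implemented by Lemma~\ref{lem:step}.

Consider one pulse or inverse pulse applied to a vector $V\psi$. All of its ideal intermediate vectors are $a$-spread. By Lemma~\ref{lem:step}, Theorem~\ref{thm:pulse} and the triangle inequality, its circuit produces a vector within $(3(2L+1)+2)N2^{-p}$ of $VD\psi$ or $VD^\dagger\psi$, respectively. That vector is again in the range of $V$, so the errors of the $2pq$ pulses add. The total is $\poly(p)N2^{-p}$, which is at most $\delta$ for some $p=\Theta(\log(N/\delta))$. There are $2pq(2L+1)=\poly(p)$ steps, which gives the size and depth.
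\end{proof}

\section{A Tester of Nearly Linear Size}\label{sec:tester}

We prove a statement in Hilbert--Schmidt distance, in which the dimension enters only through the length of the registers.

\begin{theorem}\label{thm:hs}
Let $0<\gamma<1$. For some $N=O(1/\gamma^2)$ there is a circuit of size $Nn\polylog N$ and depth $\log(2n)\polylog N$ which, given $\rho^{\otimes N}\otimes\sigma^{\otimes N}$, distinguishes $\norm{\rho-\sigma}_{HS}\le\gamma/2$ from $\norm{\rho-\sigma}_{HS}\ge\gamma$ with probability at least $9/10$.
\end{theorem}

Theorem~\ref{thm:main} is the case $\gamma=\epsilon/\sqrt d$, because $\norm\cdot_1\le\sqrt d\,\norm\cdot_{HS}$. For mixedness testing the circuit prepares its own copies of $\sigma=\mm$, as halves of EPR pairs.

Let $A$ and $B$ index the copies of $\rho$ and $\sigma$. Let $C_S$ be the sum of the swaps within a set $S$. The observable of~\cite{BOW19} is
\[
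 Y\triangleq\binom N2^{-1}(C_A+C_B)-\frac2{N^2}\,(C_{A\cup B}-C_A-C_B).
\]
We include a short proof of their variance bound.

\begin{lemma}[\cite{BOW19}]\label{lem:var}
In the state $\rho^{\otimes N}\otimes\sigma^{\otimes N}$, the observable $Y$ has mean $\mu=\norm{\rho-\sigma}^2_{HS}$ and variance $O(\mu/N+1/N^2)$.
\end{lemma}

\begin{proof}
Let $\rho_i$ be the state of register $i$, and let $X^{(i)}$ denote $X$ acting on that register. The mean follows from $\Tr(F_{ij}(\rho_i\otimes\rho_j))=\Tr(\rho_i\rho_j)$. Put $\widetilde F_{ij}=F_{ij}-\rho_j^{(i)}-\rho_i^{(j)}+\Tr(\rho_i\rho_j)$. It has norm at most $4$, and its partial expectation over either register vanishes. Substituting, $Y-\mu$ is a sum of $2N$ centered versions of $\pm\frac2N(\rho-\sigma)^{(i)}$ and $O(N^2)$ terms $\widetilde F_{ij}$ with coefficients $O(1/N^2)$. Any two of these terms are uncorrelated, since some register is acted on by only one of them. Terms of the first kind have variance at most $4\mu/N^2$, and terms of the second kind have variance $O(1/N^4)$.
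\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hs}]
Let $S$ be one of $A$, $B$ and $A\cup B$. The eigenphases of $\exp(\ii C_S/|S|^2)$ lie in $[-1/2,1/2]$. Phase estimation~\cite{CEMM98} with $\log_2|S|+O(1)$ bits therefore finds the eigenvalue of $C_S$ to within $|S|$, with probability $0.99$. It uses $O(\log N)$ controlled powers of this unitary, with exponents $O(|S|)$, and $\polylog N$ other gates. Each power is a product of $O(1)$ unitaries covered by Theorem~\ref{thm:sim}. To control such a circuit, we fan out the control qubit by a tree and control every gate. We take $\delta$ to be a small constant times $1/\log N$, so that the output distribution changes by at most $0.01$ in total variation.

The tester estimates $C_A$, $C_B$ and $C_{A\cup B}$ in turn and forms the corresponding estimate $\widehat\mu$ of $Y$. These three operators commute. So the ideal procedure has the same output distribution as if we had first measured their joint eigenvalues, and in particular $Y$. With probability $0.97$, the estimate $\widehat\mu$ is within $O(1/N)$ of the measured value of $Y$. By Lemma~\ref{lem:var} and Chebyshev's inequality, with overall probability at least $0.95$,
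\[
 |\widehat\mu-\mu|\le O\bigl(\sqrt{\mu/N}+1/N\bigr)\le\mu/10+\gamma^2/10,
\]
once $N$ is a large multiple of $1/\gamma^2$. The tester compares $\widehat\mu$ with $\gamma^2/2$.
\end{proof}

\section{A Lower Bound on Non-Clifford Gates}\label{sec:magic}

In this section $P$ ranges over the $n$-qubit Pauli operators. We identify Pauli strings $Q=Q_1\otimes\dots\otimes Q_N$ with vectors in $(\F_2^{2n})^N$, and write $|Q|$ for the number of $i$ with $Q_i\ne\Id$. For a subspace $W$ and $A\subseteq[N]$, let $W_A$ consist of the elements of $W$ supported in $A$, and let $f(A)=\dim W_A$.

\begin{lemma}\label{lem:subspace}
Fix a circuit with at most $\nu$ non-Clifford gates, and a postprocessing rule. The acceptance operator on the $N$ copies is a linear combination of the Pauli strings in a subspace $W$ that satisfies $f(A)\le n|A|+4\nu$ for all $A$.
\end{lemma}

\begin{proof}
Move all Clifford gates to the end. Each other gate becomes a combination of the Pauli strings in a subspace of dimension at most $4$. The final Clifford circuit, measurement and postprocessing give a combination of commuting Pauli strings. So on copies and ancillas together, the acceptance operator is supported on a subspace that contains an isotropic subspace of codimension at most $4\nu$. Taking the expectation in the ancilla state $\ket0$ keeps the strings that are diagonal on the ancillas and deletes their ancilla parts. Both steps preserve the property, the second because diagonal strings commute. Finally, an isotropic subspace supported in $A$ has dimension at most $n|A|$.
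\end{proof}

Call $Q$ \emph{even} if every $P\ne\Id$ occurs an even number of times among the $Q_i$.

\begin{lemma}\label{lem:count}
Let $W$ be as in Lemma~\ref{lem:subspace} and let $\lambda\ge1$. For $k\ge1$, the number of even $Q\in W$ with $|Q|=2k$ is at most $(eM)^k$, where
\[
 M\triangleq16\nu^2d^2/\lambda^2+2nNd^2+4^\lambda N^2d .
\]
\end{lemma}

\begin{proof}
The function $f$ is increasing, and it grows by at most $2n$ when one element is added. It is supermodular, because $W_A\cap W_{A'}=W_{A\cap A'}$ and $W_A+W_{A'}\subseteq W_{A\cup A'}$.

Let $B$ maximize $f(B)-(n+\lambda)|B|$. Comparing with the empty set gives $|B|\le4\nu/\lambda$. Given a set $I$ with $|I|\le k$, let $B'$ maximize $f(B')-(n+2\lambda)|B'|$ among the supersets of $B\cup I$, and let $m=|B'\setminus(B\cup I)|$. The two maximality properties give
\[
 (n+2\lambda)m\le f(B')-f(B\cup I)\le f(B')-f(B)\le(n+\lambda)(m+k),
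\]
so $m\le2nk$. Now let $J$ be disjoint from $B\cup I$. Add first $J\cap B'$ and then $J\setminus B'$ to $B\cup I$. By supermodularity the second step increases $f$ by at most $f(B'\cup J)-f(B')$. By the maximality of $B'$, therefore,
\[
 f(B\cup I\cup J)-f(B\cup I)\le2n|J\cap B'|+(n+2\lambda)|J\setminus B'| .
\]
Summing over ordered $h$-tuples $J$ of distinct elements outside $B\cup I$,
\begin{equation}\label{eq:sumJ}
 \sum_J2^{f(B\cup I\cup J)-f(B\cup I)}\le(2nkd^2+4^\lambda Nd)^h .
\end{equation}

An even $Q$ with $|Q|=2k$ can be described by a list of $k$ triples $(i,j,P)$ with $Q_i=Q_j=P\neq\Id$, in which all $2k$ positions are distinct, and $j\in B$ only if $i\in B$. It has at least $k!$ such descriptions. We count the descriptions of elements of $W$ in which exactly $h$ triples have $j\notin B$. There are $\binom kh$ ways to place these triples in the list, and at most $(|B|^2d^2)^{k-h}$ choices for the other triples. There are at most $N^h$ choices for their first positions, which form a set $I$. Given their second positions $J$, their letters are determined by the restriction of $Q\in W_{B\cup I\cup J}$ to $J$. The restriction map has kernel $W_{B\cup I}$, so~\eqref{eq:sumJ} bounds the number of choices for $J$ and the letters together. Summing over $h$, the number of descriptions is at most
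\[
 \bigl(|B|^2d^2+2nkNd^2+4^\lambda N^2d\bigr)^k\le(kM)^k .
\]
Dividing by $k!\ge(k/e)^k$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:magic}]
For independent uniform signs $(z_P)_{P\ne\Id}$, let
\[
 X_z=\sum_{P\ne\Id}z_PP,\qquad\rho_z=\frac{\Id+\beta X_z}d,\qquad\beta=\frac{11\epsilon}d .
\]
Call $z$ \emph{good} if $\norm{X_z}\le8d$. For a unit vector $v$ we have $\sum_P\bra vP\ket v^2=d$, so Hoeffding's inequality gives $\Pr[|\bra vX_z\ket v|>4d]\le2e^{-8d}$. A union bound over a $1/4$-net of size $9^{2d}$ shows that $z$ is good with probability at least $0.99$. For good $z$, the matrix $\rho_z$ is a state, because $8d\beta\le1$. Also $\norm{X_z}_1\ge\norm{X_z}^2_{HS}/\norm{X_z}\ge(d^2-1)/8$, which gives $\norm{\rho_z-\mm}_1\ge\epsilon$.

By averaging, some fixed circuit and postprocessing rule distinguish $\mm$ from $\rho_z$, for a random good $z$, with bias at least $1/3$. By Lemma~\ref{lem:subspace} the acceptance operator is $\sum_{Q\in W}c_QQ$. Its norm is at most $1$, so $\sum c_Q^2\le1$. We have $\Tr(Q\rho_z^{\otimes N})=\beta^{|Q|}z^Q$, where $z^Q=\prod_{i:Q_i\ne\Id}z_{Q_i}$. By Cauchy--Schwarz,
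\[
 \frac19\le\sum_{Q\in W,\,Q\ne\Id}\Bigl(\E_{z\text{ good}}\beta^{|Q|}z^Q\Bigr)^2=\E_{z,z'\text{ good}}\Phi(z,z')-1,\qquad\Phi(z,z')\triangleq\sum_{Q\in W}\beta^{2|Q|}z^Q(z')^Q .
\]
The function $\Phi$ is nonnegative for all $z,z'$. Indeed, writing the indicator of $W$ as an average of characters,
\[
 \Phi(z,z')=\E_{u\in W^\perp}\prod_{i=1}^N\Bigl(1+\beta^2\sum_{P\ne\Id}z_Pz'_P(-1)^{u_i\cdot P}\Bigr),
\]
and each factor is at least $1-\beta^2d^2\ge0$. We may therefore drop the conditioning at the cost of a factor $0.99^{-2}$. Without conditioning, only even strings contribute to the expectation. So Lemma~\ref{lem:count} gives
\[
 \frac{10}9\le0.99^{-2}\sum_{k\ge0}(eM\beta^4)^k .
\]
This forces $eM\beta^4>1/20$. Hence $M\ge c'd^4/\epsilon^4$ for an absolute constant $c'>0$.

Take $s_0\ge\max(4,10/c')$ and $\lambda=\frac12\log_2s$. Since $n\le2\sqrt d$, the last two terms of $M$ add up to at most $5d^4/(s\epsilon^4)\le c'd^4/(2\epsilon^4)$. Thus $16\nu^2d^2/\lambda^2\ge c'd^4/(2\epsilon^4)$, as required.
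\end{proof}

\section{Commutator Bounds on Spread Vectors}\label{sec:comm}

It remains to prove Theorem~\ref{thm:comm}. For an edge $e=\{i,j\}$ let $K_e(\alpha)=R(\alpha)(F_{ij}\otimes E_{ij})R(-\alpha)$. By~\eqref{eq:basic}, this operator acts only on sites $i$ and $j$.

If the labels were classical and uniform, the equality constraints along a graph with $v$ vertices and $c$ components would all hold with probability $r^{-(v-c)}$. The next lemma shows that the same power of $r$ appears for spread vectors, even with the rotations in between.

\begin{lemma}\label{lem:graph}
Suppose that the edges $e_1,\dots,e_k$, not necessarily distinct, form a graph with $v$ non-isolated vertices in $c$ components. For every $a$-spread $\Psi$ and all real $\beta_1,\dots,\beta_k$,
\[
 \bigl|\bra\Psi K_{e_1}(\beta_1)\cdots K_{e_k}(\beta_k)\ket\Psi\bigr|\le3^{4k}a^{2v}r^{-(v-c)} .
\]
\end{lemma}

\begin{proof}
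Let $S$ be the set of these vertices. The product equals $\pi\otimes A$, where $\pi$ permutes the data registers and $A$ acts on the labels in $S$. Since $\Psi$ is spread, the left side is at most
\[
 \sum_{y,y'\in[r]^S}|A_{yy'}|\;\norm{\bra y_S\Psi}\;\norm{\bra{y'}_S\Psi}\le a^{2v}\cdot r^{-v}\sum_{y,y'}|A_{yy'}| .
\]
The matrix $A$ is a product of the $k$ projectors $E_{e_l}$ and of $4k$ single-label unitaries of the form $e^{\ii\beta}\Id+(1-e^{\ii\beta})P_i$. The entries of such a unitary are bounded in modulus by those of $3T_i$, where $T_i=(\Id+2P_i)/3$ is doubly stochastic.

Consider the following classical process. Start with independent uniform labels on $S$ and read the factors of $A$ in order. At a single-label unitary on site $i$, move that label by the Markov kernel $T_i$. At a projector $E_{ij}$, check whether labels $i$ and $j$ currently agree. The entrywise bound gives
\[
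 r^{-v}\sum_{y,y'}|A_{yy'}|\le3^{4k}\Pr[\text{all checks succeed}].
\]
The trajectories of different labels are independent, and each label is uniform at every time. Keep only one check for each edge of a spanning forest. A leaf takes part in just one of these checks, which succeeds with probability $1/r$ given all the other trajectories. Removing leaves one at a time bounds the probability by $r^{-(v-c)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
Expand $\Gamma$ as a sum, over sequences of edges $e_1,\dots,e_m$, of the nested commutators of the $K_{e_l}(\alpha_l)$. Such a commutator vanishes if some edge after the first is disjoint from all earlier ones. So only sequences forming a connected graph contribute. Each gives a signed sum of $2^{m-1}$ products.

Thus $\norm{\Gamma\Psi}^2$ is a sum over pairs of connected sequences. Each pair contributes at most $4^m$ expectations of the form in Lemma~\ref{lem:graph}, with $k=2m$, $c\le2$ and $2\le v\le4m$. The number of pairs with a given $v$ is at most $\binom Nv\binom v2^{2m}\le N^v(8m^2)^{2m}/v!$. Since $r\ge N$, we have $N^vr^{-(v-c)}\le N^2$. Therefore
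\[
 \norm{\Gamma\Psi}^2\le4^m\,3^{8m}a^{8m}(8m^2)^{2m}N^2\sum_{v\ge2}\frac1{v!}\le N^2\bigl((6a)^4m^2\bigr)^{2m}.\qedhere
\]
\end{proof}

\appendix

\section{A Clifford Tester Using \texorpdfstring{$\tO(d^{3/2}/\epsilon^2)$}{O(d\^{}(3/2)/eps\^{}2)} Copies}\label{app:clifford}

We adapt the tester of~\cite{BCL20} to show that the threshold in Theorem~\ref{thm:magic} is correct up to logarithms. One random stabilizer basis is not enough, as it is unlikely to detect $(\Id+\epsilon P)/d$. We use several bases, at several scales.

The non-identity Pauli operators split into $d+1$ maximal commuting classes~\cite{BBRV02}, each of which can be measured by a Clifford circuit. Let $q_b$ be the outcome distribution for class $b$, and let $u$ be the uniform distribution. Put
\[
 w_b\triangleq d\norm{q_b-u}^2=\sum_{P\text{ in class }b}\Tr(\rho P)^2 .
\]
If $\rho=\mm$, all $w_b$ vanish. If $\norm{\rho-\mm}_1\ge\epsilon$, then $\sum_bw_b=d\norm{\rho-\mm}_{HS}^2\ge\epsilon^2$. In that case, sorting the $w_b$ and grouping their ranks dyadically gives a $k\in\{1,2,4,\dots,d\}$ such that at least $k$ classes have $w_b\ge\epsilon^2/(k(n+1))$.

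For each $k\in\{1,2,4,\dots,d\}$, draw $O(d/k)$ random classes and test each of them against this threshold. For $0<w<1$, distinguishing $w_b=0$ from $w_b\ge w$ with probability $9/10$ takes $O(\sqrt d/w)$ samples~\cite{DKN15,CDGR18}. Taking a majority of $O(n)$ repetitions makes all $O(d)$ tests correct with probability $9/10$. In the far case, a class above its threshold is drawn with probability $9/10$. The tester rejects if any test does, and it uses $O(n^3d^{3/2}/\epsilon^2)$ copies in all.

\section{Technical Facts}\label{app:facts}

\begin{fact}\label{fact:gauss}
For $b\ge1$, real $x$ and $0\le\beta\le\pi$,
\[
 \Bigl|\sum_{u\in\Z}e^{\ii\beta u}e^{-(u+x)^2/(2b^2)}\Bigr|\le4e^{-b^2\beta^2/2}\sum_{u\in\Z}e^{-(u+x)^2/(2b^2)} .
\]
\end{fact}

\begin{proof}
By Poisson summation, the sum on the left equals
\[
 \sqrt{2\pi}\,b\sum_{k\in\Z}e^{-\ii(\beta-2\pi k)x}e^{-b^2(\beta-2\pi k)^2/2}.
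\]
Since $|\beta-2\pi k|\ge\pi|k|$, the sum over $k$ has modulus at most $e^{-b^2\beta^2/2}+2\sum_{k\ge1}e^{-b^2\pi^2k^2/2}\le3.1\,e^{-b^2\beta^2/2}$. When $\beta=0$, it is at least $1-2\sum_{k\ge1}e^{-2\pi^2k^2}\ge0.99$.
\end{proof}

\begin{fact}\label{fact:nodes}
Let $p\ge1$ and $|\theta|\le1/(2p^2)$. There are $x_1,\dots,x_p,x'_1,\dots,x'_p\in[-1,1]$ such that $\sum_l\bigl(x_l^m-(x'_l)^m\bigr)$ equals $\theta$ for $m=1$ and $0$ for $2\le m\le p$.
\end{fact}

\begin{proof}
On real polynomials of degree at most $p$, let $(\partial h)(x)=(h(x)-h(0))/x$. In the supremum norm on $[-1,1]$, the mean value theorem and Markov's inequality give $\norm{\partial h}_\infty\le\norm{h'}_\infty\le p^2\norm h_\infty$. Let $\mathsf T$ be the Chebyshev polynomial of degree $p$, with roots $x'_l$, and let $\mathsf T_\theta=e^{-\theta\partial}\,\mathsf T$. Then $\norm{\mathsf T_\theta-\mathsf T}_\infty\le e^{1/2}-1<1$. So $\mathsf T_\theta$ alternates in sign at the $p+1$ points where $\mathsf T=\pm1$. It has one root $x_l$ between each consecutive pair of these points, which bisection can locate. It also has the same leading coefficient as $\mathsf T$.

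Under the reversal $h\mapsto z^ph(1/z)$, the operator $\partial$ becomes multiplication by $z$ modulo $z^{p+1}$. Hence
\[
 \prod_l(1-x_lz)\equiv e^{-\theta z}\prod_l(1-x'_lz)\pmod{z^{p+1}} .
\]
Taking formal logarithms and comparing coefficients proves the fact.
\end{proof}

\end{document}
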